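\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{inftheorem}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\hal}{\operatorname{hal}}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\TV}{\operatorname{TV}}

\title{On the Price of Consistent Language Generation:\\
The Exact Trade-Off Between Hallucination and Missed Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
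A language model should produce only valid strings, and it should be able to produce all of them. Kalavasis, Mehrotra, and Velegkas \cite[STOC]{KMV25}, together with later work, showed that a model trained on positive examples can meet both goals only when the collection of candidate languages is identifiable in the limit. They asked for the quantitative version: at a given rate of hallucination, how much of the target distribution's mass must the model miss?

We answer this question for every countable collection. Suppose that $d+1$ is the least number of identifiable parts that cover the collection, and that the model may hallucinate with limiting probability $h$. The optimal universal rate for the missed mass after $n$ samples, including its leading constant, is
\[
(1-h)\,\frac{c_d}{n}\,,\qquad\text{where}\quad c_0=0,\quad c_{k+1}=e^{c_k-1},\quad c_\infty=1.
\]
This holds both for unrestricted algorithms and for computable algorithms with decidable support, with identifiability understood in the same model. The impossibility of generation with breadth follows from the first step, $c_1=1/e$.

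The price of consistency is therefore positive for every non-identifiable collection, but it is always small. A single algorithm, using only membership queries, hallucinates with exponentially small probability and misses expected mass at most $1/(n+1)$, for every countable collection, every valid distribution, and every $n$.
\end{abstract}

\section{Introduction}

Learning a language from examples of it is one of the oldest problems in learning theory. Gold \cite{Gol67} and Angluin \cite{Ang80} showed that an unknown language $K$ from a known countable collection $\cL$ usually cannot be \emph{identified} from positive examples. Kleinberg and Mullainathan \cite{KM24} showed that one can nevertheless always learn to \emph{generate} new strings of $K$. Their algorithm stays inside $K$ by retreating to smaller and smaller subsets of it, so it avoids hallucination at the cost of mode collapse.

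Kalavasis, Mehrotra, and Velegkas \cite{KMV25} proved that some such cost is unavoidable. They work in the statistical setting of Angluin \cite{Ang88}, where examples are drawn independently from a distribution with support $K$. Their main theorem \cite[Theorem 3.3]{KMV25} concerns computable generators with decidable support. If $\cL$ is not identifiable in the limit, no such generator makes its support equal to the unseen part of $K$ with probability tending to one, although hallucination alone can be made exponentially unlikely. If $\cL$ is identifiable, both goals can be met at an almost exponential rate. Later work removed the assumptions on the generator \cite{CP25,KMV24}, and extended the dichotomy to identification with a list of guesses \cite{CPT25}.

These theorems say whether anything must be missed. They do not distinguish a model that omits one very rare string from a model that omits nearly everything it has not seen. Open Question~2 of \cite{KMV25} asks for this distinction, and it is the subject of this paper.

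\begin{center}
\emph{For a given collection and a given tolerance for hallucination,\\ how much probability mass does a generator have to give up?}
\end{center}

\subsection{Informal Results}

\subsubsection{Setup and Definitions}

A distribution $P$ is \emph{valid} if its support is a language $K\in\cL$. A generating algorithm receives $S\sim P^n$ and returns a distribution $G_n$ on strings. We measure its two kinds of failure by
\[
\hal_n(P)=\Pr\big[\supp G_n\not\subseteq K\setminus S\big]
\qquad\text{and}\qquad
\miss_n(P)=\E\big[P\big(K\setminus(S\cup\supp G_n)\big)\big].
\]
The first is the generation error of \cite{KMV25}. The second, the \emph{missed mass}, is the probability that a fresh string is one the model has not seen and cannot generate. As in the theory of universal rates \cite{BHM+21}, we fix $P$ and let $n$ grow.

The \emph{team number} $\kappa(\cL)$ is the least number of identification algorithms such that every language of $\cL$ is identified in the limit by one of them. Thus $\kappa(\cL)=1$ means that $\cL$ is identifiable. Finally, define
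\begin{equation}\label{eq:constants}
c_0=0,\qquad c_{k+1}=\max_{a\ge0}\,e^{-a}(a+c_k)=e^{c_k-1},\qquad c_\infty=1 .
\end{equation}
The maximum is attained at $a=1-c_k$. The sequence $0,\ 0.368,\ 0.531,\ 0.626,\dots$ increases to $1$, because $c<e^{c-1}<1$ for all $c<1$.

\subsubsection{Main Results}

Our first result bounds the mode collapse that consistency can force.

\begin{inftheorem}[see Theorem \ref{thm:universal}]
One algorithm, using only membership queries, has exponentially small $\hal_n(P)$ and has $\miss_n(P)\le 1/(n+1)$, for every countable collection and every valid $P$.
\end{inftheorem}

This is far better than memorization. If the $k$-th most likely string has mass of order $k^{-\alpha}$ with $\alpha>1$, then the unseen strings have expected total mass of order $n^{-1+1/\alpha}$. The algorithm misses only an $O(n^{-1/\alpha})$ fraction of that amount.

Our main result gives the exact answer for each collection.

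\begin{inftheorem}[see Theorem \ref{thm:frontier}]
For every countable collection $\cL$ and every $h\in[0,1)$,
\[
\min_{(G_n)}\ \sup_{P\text{ valid}}\ \limsup_{n\to\infty}\ n\cdot\miss_n(P)\;=\;(1-h)\,c_{\kappa(\cL)-1},
\]
where the minimum is over algorithms with $\limsup_n\hal_n(P)\le h$ for all valid $P$. For $h=0$, the minimum is attained with exponentially small hallucination.
\end{inftheorem}

This strengthens both sides of \cite[Theorem 3.3]{KMV25} and of its unconditional version \cite{KMV24}. On a non-identifiable collection, even missed mass $o(1/n)$ is impossible, and it remains impossible if the model may hallucinate with probability $0.99$. In the other direction, the exponential rate for consistency can be had together with the least possible missed mass.

\subsection{Technical Overview}

\paragraph{A Natural Strategy.}
One can intersect those of the first $f(n)$ languages that contain the sample. A standard leave-one-out argument bounds the missed mass by $f(n)/(n+1)$. But $f$ must tend to infinity for the target to be included, and Theorem~\ref{thm:super} shows that this strategy cannot give $O(1/n)$ in general.

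\paragraph{A. Stopping at a Narrow Refutation.}
We scan the languages in order and intersect the consistent ones, but we stop at the first language that is refuted by \emph{exactly one} example. A fixed language is very unlikely to be refuted exactly once, so the scan reaches the target. On the other hand, the stopping rule ensures that at most one of any $n+1$ examples is missed by the model trained on the others.

\paragraph{B. Where the Constants Come From.}
More generally, we run a procedure that shrinks its hypothesis while asking whether various sets occur in the data. We halt it as soon as a count is positive but small. With high probability its hypotheses then follow a chain that depends on $P$ and $n$ but not on the sample. If the chain has $d$ steps below $K$, and these steps discard masses $a_1/n,\dots,a_d/n$, then $n$ times the expected loss is at most $\sum_j a_je^{-(a_1+\dots+a_j)}$. The maximum of this expression is $c_d$. From a team of $d+1$ identifiers we extract a layered system of tell-tale sets, which keeps the chain this short.

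\paragraph{C. The Lower Bound.}
Suppose that a consistent algorithm misses mass $c/n$ on a language $L\subsetneq K$. Put mass $a/n$ on a string of $K\setminus L$. With probability about $e^{-a}$ that string is not sampled, the algorithm behaves as it does on $L$, and it misses $(a+c)/n$. This is the recursion \eqref{eq:constants}. A Baire category argument turns these $n$-dependent perturbations into one fixed distribution. Where the argument cannot be continued, it produces tell-tale sets, and it does so effectively. Hence an algorithm that beats $c_d$ yields a team of only $d$ identifiers.

\subsection{Additional Results}

The optimal constant can be localized to the target. Each language $K$ has a depth $\dep(K)$, and one unrestricted algorithm attains the optimal constant $(1-h)c_{\dep(K)}$ for all $K$ at once (Theorem~\ref{thm:target}).

For some collections, hallucination can be made smaller than every exponential. We show that the price is then governed by a different parameter, a local star number, and we determine it within a factor $e$ (Theorem~\ref{thm:super}). In this regime even an identifiable collection can rule out missed mass $O(1/n)$.

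\subsection{Takeaways, Discussion, and Open Problems}

Tolerating hallucination buys little breadth. All vanishing rates down to exponential have the same price, and a constant tolerance $h$ is best spent by generating everything with probability $h$.

Two limitations should be kept in mind. As usual for universal rates, the lower bounds hold for infinitely many $n$ rather than for all $n$. Also, as in \cite{KMV25}, breadth refers to the support of the model, so we do not claim that the model matches the probabilities of $P$.

\begin{description}
\item[Open Question 1.] Which rates of missed mass occur for uncountable collections?
\item[Open Question 2.] Our algorithms scan the collection in order. For which structured collections can a guarantee of order $1/n$ be obtained with time and sample size polynomial in the description length of the target, under natural assumptions on $P$?
\end{description}

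\subsection{Further Related Works}

\paragraph{Breadth and Hallucination.}
For adversarial enumerations, Kleinberg and Wei \cite{KW25} measure breadth by density in a fixed ordering of the strings. Trade-offs between such notions of coverage and infinitely many errors are studied in \cite{GMDT26,SBC26,PWZ26}. There is no data distribution in those models. In statistical models, Kalai and Vempala \cite{KV24} show that calibrated models must hallucinate. H{\o}gsgaard and Pabbaraju \cite{HP26} study agnostic identification and generation as separate tasks. Kalavasis, Li, and Zampetakis \cite{KLZ26} study efficient sampling from uniform distributions on Boolean concepts. We know of no earlier determination of the optimal missed mass in the setting of \cite{KMV25}.

\paragraph{Teams and Lists.}
Team learning goes back to Smith \cite{Smi82}; see \cite{JS96} for languages. Charikar, Pabbaraju, and Tewari \cite{CPT25} show, without computability constraints, that three properties are equivalent: identification with $k$ guesses, a cover by $k$ identifiable collections, and a recursive tell-tale condition. They also state exactly exponential rates for these collections. Our depth is their recursive condition, and the ladders of Section~\ref{sec:ladders} are an effective version of it. What is new here is that this parameter determines the missed mass of a single generator.

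\paragraph{Learning from Positive Examples.}
Intersecting consistent hypotheses is the closure algorithm for one-sided learning \cite{Nat87}, which is applied to prefixes of a collection in \cite{CP25}. Descending chains of candidate languages come from \cite{KM24}. Leave-one-out analysis is classical \cite{HLW94}, as is the special role of events seen exactly once \cite{Goo53}. Our local star number is a variant of the star numbers of \cite{HY15,Han24}. Planting masses of order $1/n$ at a sparse sequence of scales is the usual route to lower bounds on learning curves \cite{Sch97,AL98,BHM+21}. Our category argument is a distributional analogue of the locking sequences of Blum and Blum \cite{BB75}.

\section{Model and Preliminaries}\label{sec:model}

\paragraph{Notation.}
The domain $\cX$ is identified with $\N=\{1,2,\dots\}$. A collection $\cL=\{L_1,L_2,\dots\}$ consists of infinite subsets of $\cX$, possibly with repetitions. We write $S$ both for a sample $(x_1,\dots,x_n)$ and for its set of entries, and we put $N(A)=|\{t:x_t\in A\}|$. An empty intersection of languages is $\cX$. A quantity is \emph{exponentially small} if it is at most $Be^{-bn}$ for all $n$. Throughout, $B$ and $b$ denote positive constants that may depend on $P$ but not on $n$.

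Generating algorithms may be randomized. For any distribution $P$, valid or not, we set
\[
M_n=P\big(\cX\setminus(S\cup\supp G_n)\big),\qquad\text{so that}\qquad \miss_n(P)=\E[M_n].
\]

\paragraph{Identification.}
An \emph{identifier} is a total map $I$ from finite sequences of strings to indices. It \emph{identifies} $K$ if, on every enumeration of $K$ with repetitions allowed, its outputs converge to an index of $K$.

\paragraph{Two Models.}
In the \emph{unrestricted model}, identifiers and generating algorithms are arbitrary maps, measurable in their random coins.

In the \emph{computable model}, they are Turing machines with an oracle for ``$x\in L_i$''. A generating algorithm may toss fair coins. It halts with probability one and returns the description of a sampler. One procedure, with the same oracle, must decide from this description and a string $x$ whether $x\in\supp G_n$. This is decidability of the membership oracle problem of \cite{KMV25}, in the uniform form that their reduction to identification uses.

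\begin{definition}[Team Number]
In either model, $\kappa(\cL)\in\N\cup\{\infty\}$ is the least number of identifiers of that model such that each $K\in\cL$ is identified by at least one of them. It is $\infty$ if no finite number suffices.
\end{definition}

Our lower bounds need only a weak, string-by-string limit on hallucination.

\begin{definition}[$h$-Consistency]
A generating algorithm is \emph{$h$-consistent} if $\limsup_n\Pr[y\in\supp G_n]\le h$ for every valid $P$ and every $y\notin\supp P$.
\end{definition}

An algorithm with $\limsup_n\hal_n(P)\le h$ for all valid $P$ is $h$-consistent. Our proofs use two results from the literature.

\begin{fact}[{\cite{KM24}; \cite[Theorem 3.2 and its proof]{KMV25}}]\label{fact:km}
There is a deterministic algorithm, using only the membership oracle, that maps each sample $S$ to a string $g(S)$ such that $\Pr[g(S)\notin K\setminus S]$ is exponentially small for every valid $P$ with support $K$.
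\end{fact}

\begin{fact}[Locking Sequences \cite{BB75}]\label{fact:lock}
If $I$ identifies $L$, then there is a finite sequence $\sigma$ from $L$ such that $L_{I(\sigma)}=L$ and $I(\sigma\tau)=I(\sigma)$ for every finite sequence $\tau$ from $L$. This does not require $I$ to be computable.
\end{fact}

\paragraph{Generic Distributions.}
Let $\Delta(K)$ be the space of distributions with support contained in $K$, under the total variation distance $\TV$. It is complete, and the finitely supported distributions with rational masses are dense in it. A property holds for \emph{generic} $P\in\Delta(K)$ if it holds outside a countable union of nowhere dense sets. By Baire's theorem, such $P$ are dense. Each set $\{P:P(x)=0\}$ with $x\in K$ is closed and nowhere dense, so a generic $P$ has support exactly $K$.

\section{Overview of Results}

\subsection{A Bound for All Collections}\label{sec:res-universal}

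\begin{theorem}\label{thm:universal}
There is a deterministic generating algorithm in the computable model, the same for all collections, such that for every valid $P$ the probability $\hal_n(P)$ is exponentially small and
\[
\miss_n(P)\le\frac1{n+1}\qquad\text{for all }n\ge1.
\]
\end{theorem}

\subsection{The Exact Trade-Off}\label{sec:res-frontier}

\begin{theorem}[Main Theorem]\label{thm:frontier}
Fix either model and a countable collection $\cL$, and let $d=\kappa(\cL)-1\in\{0,1,\dots,\infty\}$. Let $h\in[0,1)$; in the computable model, let $h$ be computable.
\begin{enumerate}
\item[(a)] There is a generating algorithm such that, for every valid $P$ and all $n$,
\[
\hal_n(P)\le h+Be^{-bn}
\qquad\text{and}\qquad
\miss_n(P)\le\frac{(1-h)\,c_d}{n}+Be^{-b\sqrt n}.
\]
It is deterministic if $h=0$. If $h=0$ and $d=0$, then $\Pr[\supp G_n\ne K\setminus S]$ is exponentially small.
\item[(b)] For every $h$-consistent generating algorithm and every integer $j$ with $1\le j\le d$, there is a valid $P$ with
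\[
\limsup_{n\to\infty}\ n\cdot\miss_n(P)\ \ge\ \limsup_{n\to\infty}\ \E\big[\min\{nM_n,\,j\}\big]\ \ge\ (1-h)\,c_j .
\]
\end{enumerate}
\end{theorem}

The truncation in (b) shows that the loss does not come from rare catastrophic failures. It also gives the earlier impossibility theorems directly. An algorithm with $\Pr[\supp G_n\neq K\setminus S]\to0$ for all valid $P$ is $0$-consistent, and it satisfies $\E[\min\{nM_n,1\}]\le\Pr[M_n>0]\to0$. By (b), this forces $\kappa(\cL)=1$.

\begin{example}
The collection $\{\cX\setminus F:|F|\le k\}$ has unrestricted team number $k+1$ \cite{CPT25}, so every $c_k$ occurs. A collection that contains all cofinite sets therefore has $\kappa=\infty$ in both models. This covers the infinite regular languages and the infinite context-free languages. For them, Theorem~\ref{thm:universal} is optimal including its leading constant.
\end{example}

\begin{remark}[Hallucination Measured by Mass]
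One may prefer to measure hallucination by $\E[G_n(\cX\setminus K)]$. A model can then have full support at negligible cost, so it is natural to count $x$ as generated only if $G_n(x)\ge\mu(x)$, for a fixed distribution $\mu$ of full support. The case $h=0$ of Theorem~\ref{thm:frontier}, in the unrestricted model, holds under these definitions too. Our samplers satisfy $G_n\ge\mu$ on their supports (Lemma~\ref{lem:sampler}). The proof of (b) treats $\supp G_n$ only as a random set, so it applies to $\{x:G_n(x)\ge\mu(x)\}$. By Markov's inequality, this set is $0$-consistent whenever $\E[G_n(\cX\setminus K)]\to0$ for all valid $P$.
\end{remark}

\subsection{Further Results}\label{sec:res-further}

This subsection is in the unrestricted model.

\begin{definition}[Depth, after \cite{CPT25}]
Let $D_0=\cL$. Let $D_{j+1}$ consist of those $K\in\cL$ such that, for every finite $T\subseteq K$, some $L\in D_j$ satisfies $T\subseteq L\subsetneq K$. By induction, $D_0\supseteq D_1\supseteq\cdots$. Put $\dep(K)=\sup\{j:K\in D_j\}$.
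\end{definition}

Depth zero means that $K$ has a tell-tale set in the sense of \cite{Ang80}.

\begin{theorem}[Optimality for Every Target]\label{thm:target}
Let $\cL$ be a countable collection and let $h\in[0,1)$.
\begin{enumerate}
\item[(a)] One generating algorithm satisfies the conclusions of Theorem~\ref{thm:frontier}(a) with $\dep(K)$ in place of $d$, for every $K\in\cL$ and every $P$ with support $K$.
\item[(b)] For every $h$-consistent algorithm and every $K\in\cL$, a generic $P\in\Delta(K)$ satisfies $\limsup_n n\cdot\miss_n(P)\ge(1-h)\,c_{\dep(K)}$.
\end{enumerate}
\end{theorem}

It remains to consider \emph{superexponentially consistent} algorithms, for which $e^{\beta n}\hal_n(P)\to0$ for all $\beta>0$ and all valid $P$. By \cite[Theorem 3.2]{KMV25}, they can exist only if $\cL$ is \emph{trivial for generation}. This means that any finitely many languages of $\cL$ with a common string have infinitely many common strings.

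\begin{definition}[Local Star Number]
Let $T\subseteq K$ be finite. A \emph{star of size $s$ over $T$} consists of strings $y_1,\dots,y_s\in K$ and languages $H_1,\dots,H_s\in\cL$ containing $T$, such that $y_\ell\notin H_{\ell'}$ exactly when $\ell=\ell'$. Let $s(K)$ be the minimum, over finite $T\subseteq K$, of the supremum of the sizes of stars over $T$.
\end{definition}

\begin{theorem}[Superexponential Consistency]\label{thm:super}
Let $\cL$ be trivial for generation.
\begin{enumerate}
\item[(a)] For every $f\colon\N\to\N$ tending to infinity, there is an algorithm such that, for every valid $P$ with support $K$, we have $\hal_n(P)=0$ for all large $n$ and
\[
\miss_n(P)\le\frac{\min\{s(K),f(n)\}}{n+1}+Be^{-bn}.
\]
\item[(b)] For every superexponentially consistent algorithm and every $K\in\cL$, a generic $P\in\Delta(K)$ satisfies $\limsup_n n\cdot\miss_n(P)\ge s(K)/e$.
\end{enumerate}
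\end{theorem}

For instance, $\{\cX\setminus\{x\}:x\in\cX\}$ is identifiable, by guessing that the first unseen string is the missing one. So hallucination and missed mass can both be exponentially small. But every target has $s(K)=\infty$, so superexponential consistency rules out missed mass $O(1/n)$.

\section{Organization of the Rest of the Paper}

Section~\ref{sec:pf-universal} proves Theorem~\ref{thm:universal}. Section~\ref{sec:pf-frontier} proves Theorem~\ref{thm:frontier}: it characterizes the team number, develops the tool for the upper bound, and then proves the two parts. Section~\ref{sec:pf-further} proves Theorems~\ref{thm:target} and~\ref{thm:super}.

\section{Proofs from Section \ref{sec:res-universal} (A Bound for All Collections)}\label{sec:pf-universal}

Our algorithms first compute a set $C=C(S)$, which is an intersection of finitely many languages. This set might contain no unseen string, so we convert it to a generator as follows. Fix a distribution $\mu$ of full support, say $\mu(x)=2^{-x}$.

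\begin{lemma}[From Sets to Generators]\label{lem:sampler}
Let $G_n$ draw $x\sim\mu$, return $x$ if $x\in C\setminus S$, and return $g(S)$ otherwise. For every valid $P$ with support $K$,
\begin{gather*}
M_n\le P(\cX\setminus C),\qquad \hal_n(P)\le\Pr[C\not\subseteq K]+Be^{-bn},\\
\Pr[\supp G_n\ne K\setminus S]\le\Pr[C\ne K]+Be^{-bn}.
\end{gather*}
If the indices of the languages defining $C$ are computable from $S$ with the oracle, then this is an algorithm in the computable model.
\end{lemma}

\begin{proof}
The support is $(C\setminus S)\cup\{g(S)\}$. It is decidable with the oracle from $S$, $g(S)$, and the indices. The inequalities follow from this description and Fact~\ref{fact:km}.
\end{proof}

We also recall the leave-one-out identity. Draw $x_1,\dots,x_{n+1}$ independently from $P$, and let $S^{-t}$ omit position $t$. Call $t$ \emph{lost} if $x_t\notin C(S^{-t})$. Since $x_t$ is independent of $S^{-t}\sim P^n$,
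\begin{equation}\label{eq:loo}
\E\big[P(\cX\setminus C(S))\big]=\frac{\E[\text{number of lost positions}]}{n+1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
For a sample $S$ of size $n$, let $m(S)$ be the least $i\le n$ with $N(\cX\setminus L_i)=1$. Let $m(S)=n+1$ if there is no such $i$. Apply Lemma~\ref{lem:sampler} to
\[
C(S)=\bigcap\{L_i:\ i<m(S),\ S\subseteq L_i\}.
\]

\emph{Hallucination.} Let $K=L_z$ and $n\ge z$. Since $N(\cX\setminus L_z)=0$, we have $C(S)\subseteq K$ unless $m(S)<z$. With $p_i=P(\cX\setminus L_i)$, this event has probability at most $\sum_{i<z}np_i(1-p_i)^{n-1}$. Each of these finitely many terms is zero or exponentially small.

\emph{Missed mass.} By \eqref{eq:loo}, it suffices to show that at most one position is lost. If $t$ is lost, there is an index $i_t<m(S^{-t})$ such that $t$ is the only one of the $n+1$ positions whose string lies outside $L_{i_t}$. Suppose that $t\ne t'$ are both lost. Then $i_t\ne i_{t'}$, say $i_t<i_{t'}$. The sample $S^{-t'}$ retains position $t$, so exactly one of its entries lies outside $L_{i_t}$. Hence $m(S^{-t'})\le i_t<i_{t'}$, contradicting $i_{t'}<m(S^{-t'})$.
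\end{proof}

\section{Proofs from Section \ref{sec:res-frontier} (The Exact Trade-Off)}\label{sec:pf-frontier}

We treat the two models together. In the computable model, all notions of computability are relative to the membership oracle. In the unrestricted model, statements about computability can be ignored.

\subsection{Ladders Characterize the Team Number}\label{sec:ladders}

\begin{definition}[Ladder]
A \emph{ladder of height $k$} is a sequence $R_0,\dots,R_k$ of sets of pairs $(i,T)$, with $T\subseteq L_i$ finite, that satisfies the following conditions. Here $L$ \emph{appears} in $R_j$ if $L=L_i$ for some $(i,T)\in R_j$.
\begin{enumerate}
\item[(L1)] Every $L\in\cL$ appears in $R_k$.
\item[(L2)] If $(i,T)\in R_j$ and $L\in\cL$ satisfies $T\subseteq L\subsetneq L_i$, then $j\ge1$ and $L$ appears in $R_{j-1}$.
\item[(L3)] In the computable model, each $R_j$ is $\Sigma^0_2$. That is, for some decidable predicate $\rho_j$, we have $(i,T)\in R_j\iff\exists w\,\forall t\ \rho_j(i,T,w,t)$, where $w,t$ range over $\N$.
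\end{enumerate}
\end{definition}

In the unrestricted model, let $\rho_j(i,T,w,t)$ simply mean $(i,T)\in R_j$. Replacing each $R_j$ by $R_0\cup\dots\cup R_j$ preserves (L1)--(L3). So whenever a ladder is given, we assume $R_0\subseteq\dots\subseteq R_k$.

Fix an effective listing of all triples $(i,T,w)$ with $T\subseteq\cX$ finite. We say that a triple
\begin{itemize}
\item is \emph{genuine at level $j$} if $\rho_j(i,T,w,t)$ holds for all $t$;
\item is \emph{alive at level $j$ at time $n$} if it is among the first $n$ triples, $|T|\le n$, and $\rho_j(i,T,w,t)$ holds for all $t\le n$;
\item \emph{fits} a set $Y$ if $T\subseteq Y\subseteq L_i$.
\end{itemize}
We call $L_i$ the language of the triple.

\begin{lemma}\label{lem:leader}
Given a ladder of height $k$ and $K\in\cL$, let $r$ be least such that $K$ appears in $R_r$. For each $j$ with $r\le j\le k$, there is a triple $\lambda_j$ that, at all large times, is the first triple alive at level $j$ that fits $K$. The language of $\lambda_r$ is $K$.
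\end{lemma}

\begin{proof}
As $K$ appears in $R_j$, some triple that is genuine at level $j$ fits $K$. Let $\lambda_j$ be the first. At all large times, each of the finitely many triples up to $\lambda_j$ is alive if and only if it is genuine. This proves the first claim. If $\lambda_r=(i,T,w)$, then $(i,T)\in R_r$ and $T\subseteq K\subseteq L_i$. If $K\ne L_i$, then (L2) contradicts the minimality of $r$.
\end{proof}

\begin{lemma}\label{lem:ladder}
In either model, $\kappa(\cL)\le k+1$ if and only if $\cL$ has a ladder of height $k$.
\end{lemma}

\begin{proof}
Suppose that a ladder is given. For $0\le j\le k$, let $I_j$, on $n$ examples, output the index $i$ of the first triple alive at level $j$ at time $n$ that fits the set of examples. It outputs $1$ if there is none. Along an enumeration of $K$, any fixed triple eventually fits the examples if and only if it fits $K$. Apply this to the finitely many triples up to $\lambda_r$. By Lemma~\ref{lem:leader}, $I_r$ identifies $K$.

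Conversely, let $I_0,\dots,I_k$ be a team for $\cL$. Say that a finite sequence $\sigma$ from $L$ \emph{pins} $I$ on $L$ if $L\subseteq L_{I(\sigma)}$ and $I(\sigma\tau)=I(\sigma)$ for all finite sequences $\tau$ from $L$. Let $R_j$ consist of the pairs $(i,T)$, with $T\subseteq L_i$ finite, such that at least $k+1-j$ members of the team are pinned on $L_i$ by sequences from $T$. Pinning is a universally quantified decidable condition, so (L3) holds. Fact~\ref{fact:lock} gives (L1).

For (L2), let $(i,T)\in R_j$ and $T\subseteq L\subsetneq L_i$. A sequence from $T$ that pins a member on $L_i$ also pins it on $L$. Such a member does not identify $L$: on an enumeration of $L$ that begins with this sequence, it converges to a superset of $L_i$. So $L$ is identified by a member other than these $k+1-j$. By Fact~\ref{fact:lock}, that member is also pinned on $L$, by some sequence $\sigma$. Thus at least $k+2-j$ members are pinned on $L$ by sequences from the union of $T$ and the entries of $\sigma$. It follows that $j\ge1$ and that $L$ appears in $R_{j-1}$.
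\end{proof}

\subsection{Descents and Their Missed Mass}

\begin{lemma}[Loss Along a Fixed Chain]\label{lem:chain}
Let $A_1\subseteq\dots\subseteq A_m$ be fixed sets and let $S\sim P^n$. Let $Y$ be the largest $P(A_j)$ among the $j$ with $N(A_j)=0$, and let $Y=0$ if there is none. Then $\E[Y]\le c_m/n$.
\end{lemma}

\begin{proof}
Put $A_0=\emptyset$ and $a_j=nP(A_j\setminus A_{j-1})$. Since the sets are nested, $nY=\sum_j a_j\mathbf 1[N(A_j)=0]$. Therefore
\[
n\,\E[Y]\le\sum_{j=1}^m a_je^{-(a_1+\dots+a_j)}
=e^{-a_1}\Big(a_1+\sum_{j=2}^m a_je^{-(a_2+\dots+a_j)}\Big).
\]
By induction on $m$, the inner sum is at most $c_{m-1}$. By \eqref{eq:constants}, the whole expression is at most $c_m$.
\end{proof}

\begin{definition}[Descent]
A \emph{descent} is a deterministic procedure that receives $n$ and asks at most $q(n)$ questions, for some polynomial $q$. Each question is a set $A\subseteq\cX$ and is answered Yes or No. The procedure maintains a set $C$, initially $\cX$. The only permitted update is $C\leftarrow C\cap L$, for a language $L$ whose complement has already been asked and answered No. We consider three runs, which differ in how a question $A$ is answered.
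\begin{itemize}
\item The \emph{exact run} answers Yes if and only if $A\cap K\ne\emptyset$.
\item The \emph{ideal run} answers Yes if and only if $P(A)>n^{-1/2}$.
\item The \emph{empirical run} answers No if $N(A)=0$ and Yes if $N(A)\ge3\sqrt n$. Otherwise it halts the procedure.
\end{itemize}
The descent \emph{reaches} $K$ if there is a finite family $\mathcal A$ of sets with the following property. For all large $n$, the exact run has a designated moment, its \emph{arrival}, at which $C=K$ and only members of $\mathcal A$ have been asked.
\end{definition}

Only the empirical run is executed by our algorithms. We write $C(S)$ for the set it holds when it ends or is halted. By the update rule, $S\subseteq C(S)$.

\begin{lemma}\label{lem:descent}
Suppose that a descent reaches $K$, and let $P$ have support $K$.
\begin{enumerate}
\item[(i)] Except with exponentially small probability, the empirical run agrees with the exact run up to the arrival, and so $C(S)\subseteq K$. For all large $n$, the ideal run also agrees with the exact run up to the arrival.
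\item[(ii)] Suppose that, for all large $n$, the ideal run strictly shrinks $C$ at most $r\in\{0,1,\dots,\infty\}$ times after the arrival. Then, for all large $n$,
\[
\E\big[P(\cX\setminus C(S))\big]\le\frac{c_r}{n}+q(n)\,e^{-\sqrt n}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Members of $\mathcal A$ that are disjoint from $K$ are answered No in all three runs. The finitely many other members have mass at least some $p>0$. Take $n$ so large that $pn/2\ge3\sqrt n$. The ideal run answers Yes for these sets. By the Chernoff bound, they all satisfy $N(A)\ge pn/2$ except with probability at most $|\mathcal A|e^{-pn/8}$, and then the empirical run also answers Yes.

(ii) The ideal run does not depend on $S$. Call one of its questions $A$ \emph{misleading} if either
\[
P(A)>n^{-1/2}\ \text{ and }\ N(A)=0,\qquad\text{or}\qquad P(A)\le n^{-1/2}\ \text{ and }\ N(A)\ge3\sqrt n.
\]
If $P(A)>n^{-1/2}$, this has probability at most $(1-n^{-1/2})^n\le e^{-\sqrt n}$. Otherwise, it has probability at most
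\[
e^{-3\sqrt n}\,\E\big[e^{N(A)}\big]\le e^{-3\sqrt n+(e-1)\sqrt n}\le e^{-\sqrt n}.
\]
So, except with probability at most $q(n)e^{-\sqrt n}$, no question is misleading. In that event, by induction on the questions, the empirical run copies the ideal run until it ends or is halted. In particular, $C(S)$ is one of the sets held by the ideal run.

The sets held by the ideal run up to the arrival contain $K$, so their complements have mass zero. The sets it holds afterwards, other than $K$, form a fixed finite chain $C_1\supsetneq\dots\supsetneq C_m$ with $m\le r$. Since $S\subseteq C(S)$, we get $P(\cX\setminus C(S))\le Y$, where $Y$ is as in Lemma~\ref{lem:chain} with $A_j=\cX\setminus C_j$. Finally, $\E[Y]\le c_m/n\le c_r/n$, and the exceptional event contributes at most its probability.
\end{proof}

To \emph{test} a pair $(i,T)$, a descent asks $\cX\setminus L_i$ and then asks $\{x\}$ for each $x\in T$. The pair \emph{passes} if the first answer is No and all the others are Yes. In the exact run, it passes if and only if $T\subseteq K\subseteq L_i$.

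\subsection{Proof of Theorem \ref{thm:frontier}(a) (Upper Bound)}\label{sec:upper}

\paragraph{Case A ($h=0$).}
If $d=\infty$, use Theorem~\ref{thm:universal}. Otherwise, Lemma~\ref{lem:ladder} provides a ladder of height $d$. Consider the following descent.

\begin{quote}
For $j=d,d-1,\dots,0$: go in order through the triples $(i,T,w)$ that are alive at level $j$ at time $n$, and test $(i,T)$. At the first pair that passes, set $C\leftarrow C\cap L_i$ and go to the next level. If none passes, go to the next level.
\end{quote}

It asks at most $(d+1)n(n+1)$ questions, and in the computable model its empirical run is computable.

Fix $K$, and let $r$ and $\lambda_j$ be as in Lemma~\ref{lem:leader}. For large $n$, the exact run selects $\lambda_j$ at each level $j\ge r$. In doing so it tests only triples up to $\lambda_j$, so its questions come from a fixed finite family. All the selected languages contain $K$, and the one selected at level $r$ equals $K$. Hence the descent reaches $K$, with arrival at the end of level $r$.

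After the arrival there remain $r\le d$ levels, each with at most one update. Lemmas~\ref{lem:descent} and~\ref{lem:sampler} now give both bounds for large $n$, and enlarging $B$ covers the remaining $n$. If $d=0$, the procedure ends at the arrival. Then $C(S)=K$ except with exponentially small probability, and the last claim follows from Lemma~\ref{lem:sampler}.

\paragraph{Case B ($h>0$).}
With probability $h$, independently of $S$, use $C=\cX$ in Lemma~\ref{lem:sampler}, which gives $M_n=0$. Otherwise run the algorithm of Case A. This adds at most $h$ to $\hal_n$ and multiplies $\miss_n$ by $1-h$. A coin of computable bias can be simulated with fair coins. \qed

\subsection{Proof of Theorem \ref{thm:frontier}(b) (Lower Bound)}\label{sec:lower}

Fix an $h$-consistent algorithm. For any distribution $P$ and any integer $j\ge0$, let
\[
u_{n,j}(P)=\E\big[\min\{nM_n,\,j\}\big].
\]
This is continuous in $P$. Indeed, replacing $P$ by $Q$ in the law of the sample changes it by at most $jn\TV(P,Q)$. Replacing $P$ by $Q$ in the definition of $M_n$ changes it by at most $n\TV(P,Q)$.

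We try to build a ladder from the places where the algorithm does well. For $j\ge0$, let $R_j$ consist of the pairs $(i,T)$, with $T\subseteq L_i$ finite, for which there exist
\begin{itemize}
\item a distribution $Q$ with rational masses and support $T$, and
\item rationals $\delta>0$ and $v<(1-h)c_{j+1}$, and an integer $n_0$,
\end{itemize}
such that
\begin{equation}\label{eq:ball}
u_{n,j+1}(Q')\le v\qquad\text{for all }n\ge n_0\text{ and all }Q'\in\Delta(L_i)\text{ with }\TV(Q',Q)<\delta.
\end{equation}

\begin{lemma}\label{lem:generic}
If $K\in\cL$ does not appear in $R_j$, then a generic $P\in\Delta(K)$ satisfies
\[
\limsup_n u_{n,j+1}(P)\ge(1-h)\,c_{j+1}.
\]
\end{lemma}

\begin{proof}
Any $P$ that violates this inequality lies in one of the countably many closed sets
\[
\{P\in\Delta(K):\ u_{n,j+1}(P)\le v\ \text{ for all }n\ge n_0\},
\]
where $n_0\in\N$ and $v<(1-h)c_{j+1}$ is rational. If one of them had nonempty interior, it would contain a ball of rational radius around a finitely supported $Q$ with rational masses. Then $K$ would appear in $R_j$. So all these sets are nowhere dense.
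\end{proof}

\begin{lemma}\label{lem:step}
The sets $R_j$ satisfy \textup{(L2)} and \textup{(L3)}.
\end{lemma}

\begin{proof}
\emph{Condition} (L2). Let $(i,T)\in R_j$, with witnesses $Q,\delta,v,n_0$, and let $L\in\cL$ satisfy $T\subseteq L\subsetneq L_i$. Suppose for a contradiction that $j=0$, or that $j\ge1$ and $L$ does not appear in $R_{j-1}$. Since $Q\in\Delta(L)$, there is a distribution $P$ with support exactly $L$ such that
\[
\TV(P,Q)<\delta/2\qquad\text{and}\qquad\limsup_n u_{n,j}(P)\ge(1-h)\,c_j .
\]
For $j\ge1$ this follows from Lemma~\ref{lem:generic} and Baire's theorem. For $j=0$ the second condition reads $0\ge0$.

Choose $y\in L_i\setminus L$ and put $a=1-c_j\in(0,1]$. Let
\[
P_n=\Big(1-\frac an\Big)P+\frac an\,\mathbf 1_y\ \in\ \Delta(L_i),
\]
where $\mathbf 1_y$ is the point mass at $y$. For every set $U\subseteq\cX$,
\[
\min\{nP_n(U),\,j+1\}\ \ge\ \Big(1-\frac an\Big)\min\{nP(U),\,j\}+a\,\mathbf 1[y\in U],
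\]
because the right side is at most $nP_n(U)$ and at most $j+1$.

A sample of size $n$ from $P_n$ avoids $y$ with probability $(1-a/n)^n$. Conditioned on this event, its law is $P^n$. Taking $U=\cX\setminus(S\cup\supp G_n)$, we obtain
\[
u_{n,j+1}(P_n)\ \ge\ \Big(1-\frac an\Big)^n\Big[\Big(1-\frac an\Big)u_{n,j}(P)+a\Pr_{S\sim P^n}[y\notin\supp G_n]\Big].
\]
Now $P$ is a fixed valid distribution and $y\notin\supp P$. By $h$-consistency, the last probability has limit inferior at least $1-h$. Hence
\[
\limsup_n u_{n,j+1}(P_n)\ \ge\ (1-h)\,e^{-a}(c_j+a)\ =\ (1-h)\,c_{j+1}\ >\ v .
\]
But $\TV(P_n,Q)\le a/n+\delta/2<\delta$ for all large $n$. This contradicts \eqref{eq:ball}.

\emph{Condition} (L3). By continuity, it suffices to require \eqref{eq:ball} for finitely supported $Q'$ with rational masses. For such $Q'$, the conditions $Q'\in\Delta(L_i)$ and $\TV(Q',Q)<\delta$ are decidable.

Moreover, $u_{n,j+1}(Q')$ can be computed to any precision. For each of the finitely many samples, run the algorithm on longer and longer coin sequences until the runs that have halted account for probability as close to one as desired. For each of these runs, compute $M_n$ exactly by applying the support decider to the strings of $\supp Q'$.

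Thus the failure of \eqref{eq:ball} is computably enumerable, so \eqref{eq:ball} is a $\Pi^0_1$ condition. Since $h$ and $c_{j+1}$ are computable reals, the condition $v<(1-h)c_{j+1}$ is $\Sigma^0_1$. So $R_j$ is $\Sigma^0_2$.
\end{proof}

To finish the proof, let $1\le j\le d$. Then $\kappa(\cL)>j$, so by Lemma~\ref{lem:ladder} there is no ladder of height $j-1$. By Lemma~\ref{lem:step}, the sets $R_0,\dots,R_{j-1}$ satisfy (L2) and (L3), so they must violate (L1). That is, some $K\in\cL$ does not appear in $R_{j-1}$. Lemma~\ref{lem:generic} gives a distribution $P$ with support $K$ and $\limsup_n u_{n,j}(P)\ge(1-h)c_j$. \qed

\section{Proofs from Section \ref{sec:res-further} (Further Results)}\label{sec:pf-further}

\subsection{Proof of Theorem \ref{thm:target} (Optimality for Every Target)}

\paragraph{Part (a).}
As in Section~\ref{sec:upper}, it suffices to treat $h=0$. If $\dep(L)$ is finite, the definition of depth gives a finite $T_L\subseteq L$ such that
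\begin{equation}\label{eq:telltale}
L'\in\cL\ \text{ and }\ T_L\subseteq L'\subsetneq L\quad\Longrightarrow\quad\dep(L')<\dep(L).
\end{equation}
If $\dep(L)=\infty$, let $T_L=\emptyset$. Consider the following descent, which asks at most $n(n+1)$ questions.

\begin{quote}
For $i=1,\dots,n$: if $L_i\subseteq C$ and $|T_{L_i}|\le n$, test $(i,T_{L_i})$. If the pair passes, set $C\leftarrow L_i$.
\end{quote}

Let $K=L_z$. In the exact run, every language that passes contains $K$. So, for large $n$, the pair $(z,T_K)$ is tested and passes. The descent therefore reaches $K$, with arrival at the end of step $z$.

Suppose that $\dep(K)$ is finite, and consider the ideal run after the arrival. Its current set is always a language $L$ that has passed its test, so every $x\in T_L$ has $P(x)>n^{-1/2}$. If $L$ is replaced by $L'\subsetneq L$, then $P(\cX\setminus L')\le n^{-1/2}$, and hence $T_L\subseteq L'$. By \eqref{eq:telltale} and induction, each such replacement lowers the depth. So there are at most $\dep(K)$ of them, a bound that is trivially true when $\dep(K)=\infty$ as well. Lemmas~\ref{lem:descent} and~\ref{lem:sampler} give the two inequalities.

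Finally, let $\dep(K)=0$. If the empirical run agrees with the exact run up to the arrival, then $C(S)\in\cL$ and $T_K\subseteq S\subseteq C(S)\subseteq K$. By \eqref{eq:telltale}, $C(S)=K$. Lemma~\ref{lem:sampler} gives the last claim.

\paragraph{Part (b).}
Take the sets $R_j$ of Section~\ref{sec:lower}. We show by induction that a language appearing in $R_j$ has depth at most $j$. Let $(i,T)\in R_j$. By (L2), if $j=0$ there is no $L\in\cL$ with $T\subseteq L\subsetneq L_i$. If $j\ge1$, every such $L$ appears in $R_{j-1}$ and so has depth at most $j-1$. In both cases $L_i\notin D_{j+1}$, as required.

Hence $K$ does not appear in $R_j$ for any integer $j$ with $0\le j<\dep(K)$. Apply Lemma~\ref{lem:generic} to each of these countably many $j$, and use $n\cdot\miss_n\ge u_{n,j+1}$. If $\dep(K)=0$, there is nothing to prove. \qed

\subsection{Proof of Theorem \ref{thm:super} (Superexponential Consistency)}

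\paragraph{Part (a).}
Let $C(S)=\bigcap\{L_i:i\le f(n),\ S\subseteq L_i\}$. This set is infinite because $\cL$ is trivial for generation. Let $G_n$ be $\mu$ conditioned on $C(S)\setminus S$. Once $f(n)$ is at least an index of $K$, we have $\hal_n(P)=0$.

We use \eqref{eq:loo}. For each lost position $t$, choose $i_t\le f(n)$ such that $t$ is the only position whose string lies outside $L_{i_t}$. These indices are distinct, so at most $f(n)$ positions are lost.

Let $T$ attain the minimum in the definition of $s(K)$. Except with exponentially small probability, every string of $T$ occurs at least twice among the $n+1$ draws. In that event every $L_{i_t}$ contains $T$. The strings $x_t$ and the languages $L_{i_t}$ of the lost positions then form a star over $T$, so at most $s(K)$ positions are lost. The exceptional event contributes at most its probability to \eqref{eq:loo}.

\paragraph{Part (b).}
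Fix an integer $s$ with $1\le s\le s(K)$. Like $u_{n,j}$, the function $\miss_n$ is continuous. So it suffices to show that the closed set
\[
F=\{P\in\Delta(K):\ n\cdot\miss_n(P)\le v\ \text{ for all }n\ge n_0\}
\]
has empty interior, for each $n_0$ and each rational $v<s/e$. The claim then follows by taking the countable union over $s$, $v$, and $n_0$.

Let $Q\in\Delta(K)$ have finite support $T$. Choose a star $(y_\ell,H_\ell)_{\ell\le s}$ over $T$, and note that no $y_\ell$ lies in $T$. For $n\ge s$, put
\[
P_n=\Big(1-\frac sn\Big)Q+\frac1n\sum_{\ell=1}^s\mathbf 1_{y_\ell}.
\]
Fix $\ell$. With probability $(1-1/n)^n$, a sample of size $n$ from $P_n$ avoids $y_\ell$. Its entries then lie in the finite set $W_\ell=T\cup\{y_{\ell'}:\ell'\ne\ell\}\subseteq H_\ell$.

Fix a distribution $P^{(\ell)}$ with support $H_\ell$, and let $p>0$ be its least mass on $W_\ell$. Every sample in $W_\ell^n$ has probability at least $p^n$ under $P^{(\ell)}$, and $y_\ell\notin H_\ell$. So, on each such sample, the algorithm puts $y_\ell$ in its support with probability at most $p^{-n}\hal_n(P^{(\ell)})$. This tends to zero by assumption.

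Summing over $\ell$ gives $\liminf_n n\cdot\miss_n(P_n)\ge s/e>v$. Thus $P_n\notin F$ for large $n$, while $P_n\to Q$. So $Q$ is not an interior point of $F$. Since such $Q$ are dense, $F$ has empty interior. \qed

\begin{thebibliography}{GMDT26}

\bibitem[AL98]{AL98} A.~Antos and G.~Lugosi. Strong minimax lower bounds for learning. \emph{Machine Learning}, 1998.

\bibitem[Ang80]{Ang80} D.~Angluin. Inductive inference of formal languages from positive data. \emph{Information and Control}, 1980.

\bibitem[Ang88]{Ang88} D.~Angluin. Identifying languages from stochastic examples. Technical report, Yale University, 1988.

\bibitem[BB75]{BB75} L.~Blum and M.~Blum. Toward a mathematical theory of inductive inference. \emph{Information and Control}, 1975.

\bibitem[BHM+21]{BHM+21} O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel, and A.~Yehudayoff. A theory of universal learning. STOC 2021.

\bibitem[CP25]{CP25} M.~Charikar and C.~Pabbaraju. Exploring facets of language generation in the limit. COLT 2025. arXiv:2411.15364.

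\bibitem[CPT25]{CPT25} M.~Charikar, C.~Pabbaraju, and A.~Tewari. A characterization of list language identification in the limit. arXiv:2511.04103.

\bibitem[GMDT26]{GMDT26} A.~Ganju, T.~McVoy, S.~Dughmi, and S.-H.~Teng. A theory of time-sensitive language generation: Sparse hallucination beats mode collapse. arXiv:2605.11302.

\bibitem[Gol67]{Gol67} E.~M.~Gold. Language identification in the limit. \emph{Information and Control}, 1967.

\bibitem[Goo53]{Goo53} I.~J.~Good. The population frequencies of species and the estimation of population parameters. \emph{Biometrika}, 1953.

\bibitem[Han24]{Han24} S.~Hanneke. The star number and eluder dimension: Elementary observations about the dimensions of disagreement. COLT 2024.

\bibitem[HLW94]{HLW94} D.~Haussler, N.~Littlestone, and M.~K.~Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 1994.

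\bibitem[HP26]{HP26} M.~M.~H{\o}gsgaard and C.~Pabbaraju. Agnostic language identification and generation. arXiv:2601.23258.

\bibitem[HY15]{HY15} S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{Journal of Machine Learning Research}, 2015.

\bibitem[JS96]{JS96} S.~Jain and A.~Sharma. Computational limits on team identification of languages. \emph{Information and Computation}, 1996.

\bibitem[KLZ26]{KLZ26} A.~Kalavasis, S.~Li, and M.~Zampetakis. PAC learning to sample: On computational aspects of language generation. arXiv:2611.33464.

\bibitem[KM24]{KM24} J.~Kleinberg and S.~Mullainathan. Language generation in the limit. NeurIPS 2024.

\bibitem[KMV24]{KMV24} A.~Kalavasis, A.~Mehrotra, and G.~Velegkas. On characterizations for language generation: Interplay of hallucinations, breadth, and stability. arXiv:2412.18530.

\bibitem[KMV25]{KMV25} A.~Kalavasis, A.~Mehrotra, and G.~Velegkas. On the limits of language generation: Trade-offs between hallucination and mode collapse. STOC 2025. arXiv:2411.09642.

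\bibitem[KV24]{KV24} A.~T.~Kalai and S.~S.~Vempala. Calibrated language models must hallucinate. STOC 2024.

\bibitem[KW25]{KW25} J.~Kleinberg and F.~Wei. Density measures for language generation. FOCS 2025.

\bibitem[Nat87]{Nat87} B.~K.~Natarajan. On learning Boolean functions. STOC 1987.

\bibitem[PWZ26]{PWZ26} D.~Panigrahi, F.~Wei, and I.~Zhang. Hallucination rates in language generation. arXiv:2607.23361.

\bibitem[SBC26]{SBC26} I.~Strauss, A.~Butoi, and R.~Cotterell. Generating in the limit with infinitely many hallucinations. arXiv:2606.28354.

\bibitem[Sch97]{Sch97} D.~Schuurmans. Characterizing rational versus exponential learning curves. \emph{Journal of Computer and System Sciences}, 1997.

\bibitem[Smi82]{Smi82} C.~H.~Smith. The power of pluralism for automatic program synthesis. \emph{Journal of the ACM}, 1982.

\end{thebibliography}

\end{document}
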